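# A SHORT PROOF OF FINITE TERMINATION OF CONJUGATE GRADIENT ALGORITHMS FOR CONIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Summary.* Lukšan gave two conjugate gradient algorithms, with perfect and with imperfect line searches, for a conic function whose numerator is a strictly convex quadratic. In the regular case they generate conjugate directions, and they reach a minimizer in finitely many steps if the function is cupped and attains its minimum. We derive both results from one lemma, whose proof consists of two scalar products. The interpolation formulae used by the algorithms are proved as well.

*Keywords:* Conjugate gradient methods, conic functions, finite termination, imperfect line search.

*AMS classification:* 65K10.

## 1. INTRODUCTION

The method of Hestenes and Stiefel [6] minimizes a strictly convex quadratic function of $n$ variables in at most $n$ perfect steps. Sloboda [11] gave a version whose directions remain conjugate under imperfect steps. Davidon [1] proposed conic functions as a wider class of models, and Gourgeon and Nocedal [5] studied an algorithm for them. Lukšan [8] carried both the perfect and the imperfect method over to conic functions, and treated more general models in [8] and [9].

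The two main results of [8], its Theorems 3.1 and 4.1, have separate proofs. The first combines an expanding subspace lemma with the theory of the linearly constrained quadratic problem. The second is a four-part induction carrying five assertions, and a matrix inversion identity then gives termination. For quadratic functions, the textbook proof [10, Chapter 5] uses an expanding subspace theorem and identities between Krylov spaces. The derivation of Ek and Forsgren [2] starts from minimization over subspaces, a property which imperfect steps lack.

We observe that the values of the coefficients play no part in the conjugacy proof. Once they are left unspecified, the two algorithms obey the same pair of recurrences, and one short induction (Lemma 3.1) covers both. It needs no Krylov spaces, no mutual orthogonality of gradients and no minimization property. Its mechanism, moving a symmetric matrix to the other factor of a scalar product, is classical [6], [7]. Three-term recurrences with free scaling are treated in [3] and [4], and the proof of [3, Theorem 1] uses the same mechanism. The algorithms and the results below are Lukšan's; our contribution is the common short argument, which relies on none of the cited results.

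Section 2 fixes the notation and proves the facts needed about conic functions. Section 3 contains the main lemma and the theorem on perfect line searches. Section 4 treats imperfect line searches. Section 5 records that the argument also applies to the more general models.

## 2. PROPERTIES OF CONIC FUNCTIONS

Let $n\ge 2$. Let $\tilde F$ be a quadratic function on $R_n$ with gradient $\tilde g$ and positive definite Hessian matrix $\tilde G$, and let $l$ be an affine function with gradient $c\neq0$. We consider

$$F=\tilde F/l^2\quad\text{on}\quad X=\{x: l(x)>0\}$$

and write $g$ for its gradient. A subscript $i$ denotes evaluation at $x_i$. As in [8], $F$ is *cupped* if its stationary points are exactly its minimizers. A step from $x$ to $x+\alpha s\in X$ is *perfect* if $s^Tg(x+\alpha s)=0$. Vectors $s,s'$ are *conjugate* if $s^T\tilde Gs'=0$. Arithmetic is exact.

Let $P=I-cc^T/c^Tc$ be the orthogonal projection onto $c^\perp$. Differentiating $\tilde F=l^2F$ gives

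$$\tilde g=l^2g+2lFc,\qquad P\tilde g=l^2Pg. \tag{2.1}$$

Multiplying $l$ by a positive constant and $\tilde F$ by its square does not change $F$, so we may normalize $l=1$ at any one point.

The algorithms obtain $l$ and $c$ from the following formulae of Davidon [1] and Lukšan [8]. The lemma serves only this purpose. Its proof uses Davidon's collinear change of variable.

**Lemma 2.1.** *Suppose that $F$ has a minimizer. Let $F,g,l$ denote the values at $x\in X$, and let $g^Ts\ne0$. Let $x_j=x+\alpha_js\in X$, $j=1,2$, where $0,\alpha_1,\alpha_2$ are distinct, and put $t_j=l_j/l$. Then*

$$t_j=\frac{\alpha_jg^Ts}{F_j-F-\varrho_j},\qquad \varrho_j=\sqrt{(F_j-F)^2-\alpha_j^2\,g^Ts\,g_j^Ts}, \tag{2.2}$$

$$c=-\frac l2\,\frac{(t_2^2g_2-g)\alpha_1-(t_1^2g_1-g)\alpha_2}{(t_2F_2-F)\alpha_1-(t_1F_1-F)\alpha_2}, \tag{2.3}$$

*and the denominators are nonzero.*

*Proof.* Normalize $l(x)=1$. Let $x^*$ be a minimizer and $F^*=F(x^*)$. The polynomial $\tilde F(z)-F^*l(z)^2$ has degree at most two and a local minimum $0$ at $x^*$. Hence it equals $\|B(z-x^*)\|^2$ for some matrix $B$. Put $p=B(x-x^*)$, $q=Bs-(c^Ts)p$, $t=1+\alpha c^Ts$ and $w=\alpha/t$. For $t>0$ we get

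$$F(x+\alpha s)=F^*+\|p+wq\|^2=F+\gamma w+\kappa w^2,\qquad \gamma=2p^Tq,\quad\kappa=\|q\|^2 .$$

Since $dw/d\alpha=t^{-2}$, we have $g^Ts=\gamma$ and $g_j^Ts=(\gamma+2\kappa w_j)/t_j^2$. In particular $\gamma\neq0$, so $\kappa>0$. Substitution gives $\varrho_j=\kappa w_j^2$ and $F_j-F-\varrho_j=\gamma\alpha_j/t_j\ne0$, which proves (2.2).

By (2.1), for $j=1,2$,

$$\tilde Gs=\frac{t_j^2g_j-g}{\alpha_j}+2\delta_jc,\qquad\text{where}\quad \delta_j=\frac{t_jF_j-F}{\alpha_j}=Fc^Ts+\gamma+\kappa w_j .$$

As $w$ increases strictly with $\alpha$, we have $\delta_1\ne\delta_2$. Subtracting the two equations gives (2.3). □

Both algorithms end with a search along the line described next.

**Lemma 2.2.** *The set $\Lambda=\{x:P\tilde g(x)=0\}$ is a line with direction $d=\tilde G^{-1}c$. A point $x\in X$ is stationary for $F$ if and only if $x\in\Lambda$ and $d^Tg(x)=0$.*

*Proof.* If $\tilde x$ minimizes $\tilde F$, then $\tilde g(x)=\tilde G(x-\tilde x)$, so $\Lambda=\tilde x+Rd$. By (2.1), a point $x\in X$ lies on $\Lambda$ exactly when $g(x)$ is a multiple of $c$. Since $d^Tc>0$, such a multiple is orthogonal to $d$ only if it is zero. □

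## 3. THE METHOD WITH PERFECT LINE SEARCHES

The following lemma contains the whole conjugacy argument for both methods.

**Lemma 3.1.** *Let $A$ be a symmetric matrix. Let vectors $h_1,\dots,h_m$ and $s_1=-h_1,s_2,\dots,s_m$ satisfy, for $1\le i<m$,*

$$h_{i+1}=\lambda_ih_i+\mu_iAs_i,\qquad s_i^Th_{i+1}=0, \tag{a}$$

$$s_{i+1}=-h_{i+1}+\beta_is_i,\qquad s_i^TAs_{i+1}=0, \tag{b}$$

*with any scalars $\lambda_i,\beta_i$ and $\mu_i\ne0$. Then $s_i^Th_k=s_i^TAs_k=0$ for $1\le i<k\le m$.*

*Proof.* Let $V_k=\operatorname{span}(s_1,\dots,s_k)$. We have $h_k\in V_k$ by (b), and hence $As_i\in V_{i+1}$ by (a). The assertion is empty for $k=1$, and we pass from $k$ to $k+1$. The case $i=k$ is a hypothesis. For $i<k$,

$$s_i^Th_{k+1}=\lambda_k\,s_i^Th_k+\mu_k\,s_i^TAs_k=0 .$$

Thus $h_{k+1}$ is orthogonal to $V_k$, which contains $As_i$, and therefore

$$s_i^TAs_{k+1}=-(As_i)^Th_{k+1}+\beta_k\,s_i^TAs_k=0 .\qquad\square$$

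Both methods of [8] start from a point $x_1\in X$ and have the form

$$x_{i+1}=x_i+\alpha_is_i,\qquad s_1=-h_1,\qquad s_{i+1}=-h_{i+1}+\frac{\tilde y_i^Th_{i+1}}{\tilde y_i^Ts_i}\,s_i, \tag{3.1}$$

where, by (2.1),

$$\tilde y_i:=l_{i+1}^2g_{i+1}-l_i^2g_i+2(l_{i+1}F_{i+1}-l_iF_i)c=\alpha_i\tilde Gs_i. \tag{3.2}$$

They differ in the choice of $h_i$, but both arrange that

$$c^Th_i=0,\qquad s_i^Th_{i+1}=0. \tag{3.3}$$

It follows from (3.1) and (3.3) that $c^Ts_i=0$, so that $l_i=l_1$ and $x_i\in X$, and that

$$s_i^Th_i=-\|h_i\|^2. \tag{3.4}$$

Hence $h_i\ne0$ implies $s_i\ne0$. If also $\alpha_i\ne0$, then $\tilde y_i^Ts_i=\alpha_is_i^T\tilde Gs_i\ne0$, so $s_{i+1}$ is defined.

From now on $A=P\tilde GP$. Then $s_i^TAs_k=s_i^T\tilde Gs_k$ and $P\tilde y_i=\alpha_iAs_i$. Formula (3.1) gives $\tilde y_i^Ts_{i+1}=0$, so (b) holds when $\alpha_i\neq0$. For each method it remains to check (3.3) and the recurrence in (a).

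The last direction in both methods is

$$u=c-\sum_{i=1}^{n-1}\frac{\tilde y_i^Tc}{\tilde y_i^Ts_i}\,s_i. \tag{3.5}$$

Suppose that $s_1,\dots,s_{n-1}$ are nonzero and mutually conjugate, and that their steplengths are nonzero. They then form a basis of $c^\perp$, and (3.5) gives $s_i^T\tilde Gu=0$ and $c^Tu=c^Tc\ne0$. Thus $\tilde Gu$ is a nonzero multiple of $c$, that is, **$u$ is a direction vector of $\Lambda$**.

One cycle of [8, Algorithm 3.1], with zero tolerances, reads as follows.

**Algorithm 3.1.**

*Step 1:* Take $x_0\in X$ with $g_0\ne0$ and normalize $l_0=1$. Choose two further points of $X$ on the line $x_0-\alpha g_0$ and apply (2.2) and (2.3) to obtain $c$. Let $x_1$ be the better of these two points.

*Step 2:* For $i=1,\dots,n-1$, put $h_i=Pg_i$, form $s_i$ by (3.1), make a perfect step to $x_{i+1}$, and obtain $\tilde y_i$ from (2.2) and (3.2).

*Step 3:* Make a perfect step from $x_n$ along $u$ to $x_{n+1}$.

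**Theorem 3.1.** *Let $F$ be cupped and have a minimizer. In the regular case, where $Pg_i\ne0$ for $1\le i<n$, Algorithm 3.1 is well defined and its $n$ perfect steps end at a minimizer of $F$.*

*Proof.* Step 1 yields the true $c$ by Lemma 2.1. In Step 2, $F$ is a strictly convex quadratic along $s_i$, so the perfect step exists. It gives $s_i^Th_{i+1}=s_i^Tg_{i+1}=0$, which is (3.3). By (3.4), $s_i^Tg_i\ne0$, so $\alpha_i\ne0$ and (2.2) applies. By (2.1),

$$h_{i+1}=h_i+l_1^{-2}\alpha_iAs_i .$$

Put $h_n=Pg_n$, define an auxiliary vector $s_n$ by (3.1), and apply Lemma 3.1 with $m=n$. The nonzero vectors $s_1,\dots,s_{n-1}$ are mutually conjugate and orthogonal to $h_n\in c^\perp$. Hence $h_n=0$, that is, $x_n\in\Lambda$. Step 3 therefore searches along $\Lambda$. By Lemma 2.2, a perfect step exists and every such step ends at a stationary point, which is a minimizer. □

**Comments.** 1) The existence of a minimizer is presupposed by the claim in [8] that one is found, so it is not an added restriction.

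2) The implementation in [8] uses $\tilde y_i/l_i^2$ in place of $\tilde y_i$ and may reverse $u$. Neither affects the points generated.

3) In the singular case, $Pg_i=0$ means that $x_i\in\Lambda$. Two distinct points of this kind determine $\Lambda$, so Lemma 2.2 also justifies the special step [8, (3.7)].

## 4. THE METHOD WITH IMPERFECT LINE SEARCHES

Here the steplengths in (3.1) are arbitrary, and the vectors $h_i$ are given by

$$h_1=Pg_1,\qquad h_{i+1}=P\tilde y_i-\frac{s_i^T\tilde y_i}{s_i^Th_i}\,h_i,\quad 1\le i\le n-2. \tag{4.1}$$

The next statement is [8, Theorem 4.1], without its hypothesis that $Pg_i\ne0$ for $i>1$. It does not require $F$ to be cupped or to have a minimizer.

**Theorem 4.1.** *If $h_i\ne0$ for $1\le i<n$, then the directions $s_1,\dots,s_{n-1}$ given by (3.1), (3.2) and (4.1) are well defined, nonzero, mutually conjugate and orthogonal to $c$.*

*Proof.* Formula (4.1) gives (3.3) at each step, and its denominator is nonzero by (3.4). For $i\le n-2$ we have $\alpha_i\ne0$, since otherwise $\tilde y_i=0$ and $h_{i+1}=0$. So the directions are defined, nonzero and orthogonal to $c$. Finally, (4.1) has the form $h_{i+1}=\lambda_ih_i+\alpha_iAs_i$, and Lemma 3.1 applies with $m=n-1$. □

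To complete the cycle, Lukšan makes a unit step from $x_n$ along

$$v=-\sum_{i=1}^{n-1}\alpha_il_{i+1}^2\,\frac{s_i^Tg_{i+1}}{s_i^T\tilde y_i}\,s_i \tag{4.2}$$

and then a perfect step along $u$; see [8, (4.7)–(4.10)].

**Theorem 4.2.** *Let $F$ be cupped and have a minimizer. Let $h_i\ne0$ for $1\le i<n$ and $\alpha_{n-1}\ne0$. Then $x_n+v\in X$, a perfect step from this point along $u$ exists, and every such step ends at a minimizer of $F$.*

*Proof.* Since $c^Tv=0$, we have $x_n+v\in X$. Conjugacy, (2.1) and (3.2) give $s_i^T\tilde Gv=-s_i^T\tilde g_{i+1}$ and $s_i^T\tilde G(x_n-x_{i+1})=0$. Hence

$$s_i^T\tilde g(x_n+v)=s_i^T\tilde g_{i+1}+s_i^T\tilde G(x_n-x_{i+1})+s_i^T\tilde Gv=0$$

for $1\le i<n$. Thus $x_n+v\in\Lambda$, the last search runs along $\Lambda$, and Lemma 2.2 applies. □

**Comments.** 1) The implementation [8, Algorithm 4.1] finds $c$ by Lemma 2.1. It divides $\tilde y_i$ by $l_i^2$, which amounts to normalizing $l_1=1$. It may also reverse $s_i$, but changing the signs of $s_i$ and $\alpha_i$ together alters none of $h_{i+1},s_{i+1},u,v$.

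2) That implementation orients $s_i$ downhill and evaluates (2.2), which requires $s_i^Tg_i\ne0$. This holds automatically. Conjugacy gives $s_i^Tg_i=s_i^Th_1$. By Lemma 3.1, $h_{i+1}$ is orthogonal to $h_1$ and $h_i$, so (3.1) and (4.1) give $s_{i+1}^Th_1=(\|h_{i+1}\|^2/\tilde y_i^Ts_i)\,s_i^Th_1$. Since $s_1^Th_1\neq0$, none of these numbers vanishes.

## 5. MORE GENERAL MODEL FUNCTIONS

Consider, as in [8] and [9], a differentiable function $F=\varphi(\tilde F,l)$ with $\sigma=\partial\varphi/\partial\tilde F>0$, and put $\tau=\partial\varphi/\partial l$. Assume that $c$ and the values of $\sigma$ and $\tau$ are available. Assume also that the required perfect steps exist and that all points generated lie in the domain of $F$. Then (2.1) becomes

$$\tilde g=(g-\tau c)/\sigma,\qquad Pg=\sigma P\tilde g .$$

Compute $\tilde y_i=\tilde g_{i+1}-\tilde g_i$ from this formula, and replace $l_{i+1}^2$ by $1/\sigma_{i+1}$ in (4.2). Lemma 2.2 and the proofs of Theorems 4.1 and 4.2 carry over. In the proof of Theorem 3.1 the recurrence becomes

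$$h_{i+1}=\frac{\sigma_{i+1}}{\sigma_i}\,h_i+\sigma_{i+1}\alpha_iAs_i,$$

which is again of the form (a). Under the same regularity assumptions, both methods therefore end at a stationary point of $F$. It is a minimizer whenever all stationary points of $F$ are minimizers.
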